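\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\Gain}{\mathrm{Gain}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Dd}{\overline{\mathrm{Ddim}}}

\title{Limits of Detecting Signs of a Gaussian Cluster Split\\ with Complete-Variable Codelengths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Continuous model selection, proposed by Yamanishi and Hirai, looks for signs of a change in the number of Gaussian clusters by comparing codelengths of the data together with their cluster labels. We study how early this comparison can favor a larger model when a single Gaussian cluster splits gradually into parts with a common covariance. The dimension and the maximal number of clusters are fixed, the sample size $n$ grows, the bounds on the parameters grow at most polylogarithmically, and the labels may be chosen in any way.

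There is a critical weight $w_*\in(0.136,0.137)$. If every part weighs more than $w_*$, then up to a constant separation no labelling beats a single Gaussian, with probability tending to one. For two equal parts this holds up to Mahalanobis distance $1$ in every dimension. If one of two parts has weight $w<w_*$ and the parameter bounds grow faster than $\log n$, then detection sets in sharply at separation $u_w/\sqrt{2\log n}$, with $u_w$ explicit. In comparison, moment tests detect a two-way split at separations of order $n^{-1/6}$ or $n^{-1/8}$. The critical weight comes from a dimension-free inequality for Gaussian codes, whose optimal constant we show to be $\sqrt{\pi e^3/6}$.
\end{abstract}

\noindent\textbf{Keywords:} change sign detection, minimum description length, normalized maximum likelihood, Gaussian mixture, classification likelihood, lower bound

\section{Introduction}

\subsection{Motivation}
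This paper deals with the early stage of a gradual change in the number of clusters. A cluster begins to separate into parts, and a batch of $n$ observations arrives at each time. The number of mixture components increases as soon as the parts start to move. We would like to notice this while they are still close together.

Yamanishi and Hirai \cite{yh} proposed to do so by following the descriptive dimensionality (Ddim). For Gaussian mixture models (GMMs), their index is an average of the candidate numbers of components. The weights are computed from the normalized maximum likelihood (NML) codelength of the \emph{complete variable}, which consists of the observations and a cluster label for each of them. They sample the labels from a fitted posterior. They argue from the consistency of the minimum description length (MDL) principle that the index approaches the true number of components as $n$ grows.

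There are several natural ways to try to make this method respond earlier. One may enlarge the batches, optimize the labels, allow more components, or loosen the bounds on the parameters. Our purpose is to find out how much these measures can achieve together. It turns out that they do not approach what is statistically possible, and that what they do achieve depends discontinuously on the weights of the parts.

\subsection{Related Work}
Complete-variable NML codes were developed for clustering in \cite{kont}, for GMMs in \cite{hy13}, and for sequential dynamic model selection (SDMS) in \cite{hy12}. Their leading term is the classification likelihood, which also underlies the integrated completed likelihood (ICL) criterion \cite{icl}.

It is well known that such criteria tend to merge overlapping components, and we do not claim this observation. Bryant and Williamson \cite{bw} showed that classification maximum likelihood estimates are asymptotically biased. The cost of hard assignments is discussed in \cite{kmn,wd}. Baudry \cite{baudry} related ICL to a contrast whose minimizer need not be the true mixture. The recent preprint \cite{bal} considers the observed-data and classification likelihoods of a two-group fit.

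The closest work known to us is that of Tabor and Spurek \cite{ts}, who studied the population version of the codelength under the name of cross-entropy clustering. For two equal parts on the line, they found numerically that the cut at the midpoint pays off when the means are more than about $2\times1.518$ standard deviations apart. Examining one partition shows when a split \emph{can} be detected. A lower bound has to control all partitions, including those with curved boundaries or with very small classes. We are not aware of an earlier bound of this kind for nearly coincident components. The small classes turn out to determine the answer.

Two ingredients are borrowed from other areas. The constant $\frac12\log(\pi e/6)$ is the loss of scalar quantization found by Gish and Pierce \cite{gp}. Our reduction from many parts to two uses the argument by which Diaconis and Saloff-Coste \cite{ds} computed the logarithmic Sobolev constant of the complete graph.

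\subsection{Significance of This Paper}
The paper makes three contributions. The sampling results concern the split of a single cluster into parts with a common covariance. They assume a fixed dimension, a bounded number of components, and at most polylogarithmic parameter bounds.

\medskip\noindent
(1) \emph{A dimension-free inequality with an optimal constant.} Suppose that a density is at most $M$ times its Gaussian fit and is sufficiently close to it in $\chi^2$ divergence. If $M<\sqrt{\pi e^3/6}$, then no labelling with any number of labels shortens the expected codelength. The constant cannot be increased.

\medskip\noindent
(2) \emph{A critical weight for detecting a split.} If all parts weigh more than $w_*\approx0.1365$, the split is invisible to every labelling up to a separation that does not shrink with $n$. If one of two parts is lighter than $w_*$ and the parameter bounds grow faster than $\log n$, we find the exact first-order threshold, which is proportional to $1/\sqrt{\log n}$.

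\medskip\noindent
(3) \emph{Consequences for continuous model selection.} While the split is invisible, SDMS does not switch and the Ddim index does not converge to the true number of components, whatever labels are used.

\medskip
Sec.~2 introduces the codelength and states the inequality. Sec.~3 gives the detection thresholds. Sec.~4 applies them to Ddim, and Sec.~5 concludes. The proofs are in the Appendix. Logarithms are natural, and $y_\pm=\max(\pm y,0)$.

\section{Complete-Variable Coding}

\subsection{NML and Parametric Complexity}
Fix the dimension $m$ and a maximal number of components $K\ge2$. For $A\ge1$, let $\G(A)$ be the set of Gaussian densities $N(\mu,\Sigma)$ on $\R^m$ such that $|\mu|^2\le A$ and all eigenvalues of $\Sigma$ lie in $[1/A,A]$. In \cite{yh} the means and the smallest eigenvalues are bounded by constants. We add an upper bound on the eigenvalues for compactness, and allow any sequence of bounds with
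\begin{equation}\label{An}
1\le A_n\le(\log n)^{O(1)}.
\end{equation}

\begin{definition}
Let $\bm x=x_1,\dots,x_n$ be observations and let $\bm z\in\{1,\dots,k\}^n$ be labels. Classes may be empty. The \emph{complete-variable codelength} is
\begin{equation}\label{code}
L(\bm x,\bm z;k)=-\log\max_\theta\prod_{i=1}^n\alpha_{z_i}\varphi_{z_i}(x_i)+\pen_n(k),
\end{equation}
where $\theta=(\alpha_j,\varphi_j)_{j\le k}$ ranges over probability vectors $\alpha$ and densities $\varphi_j\in\G(A_n)$. For $k=1$ we write $L(\bm x;1)$.
\end{definition}

The NML codelength \cite{sht} is the case $\pen_n(k)=\log C_n(k)$, where the parametric complexity is given by
\[
C_n(k)=\sum_{\bm z}\int\max_\theta\prod_{i=1}^n\alpha_{z_i}\varphi_{z_i}(x_i)\,d\bm x.
\]
We allow any deterministic penalty such that, for $2\le k\le K$,
\begin{equation}\label{pen}
\frac{\pen_n(k)-\pen_n(1)}{\log\log n}\to\infty
\qquad\text{and}\qquad
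\pen_n(k)-\pen_n(1)\le n^{o(1)}.
\end{equation}
The BIC penalty clearly satisfies \eqref{pen}.

\begin{proposition}\label{p:nml}
Under \eqref{An}, the NML penalty satisfies \eqref{pen}.
\end{proposition}
The proof is in Appendix~\ref{a:props}.

\subsection{The Gain of a Labelling}
We first consider expected codelengths. Let $P$ be a distribution on $\R^m$ with density $p$ and finite second moments. Its \emph{Gaussian fit} $g$ is the Gaussian density with the same mean and covariance. Put $r=p/g$, and let $\|\cdot\|$ be the norm of $L^2(g)$.

\begin{definition}
For a GMM parameter $\theta=(\alpha_j,\varphi_j)_{j\le k}$ with arbitrary nondegenerate Gaussian components, the \emph{gain} is
\[
\Gain_P(\theta)=E_P\Bigl[\max_{j\le k}\log\frac{\alpha_j\varphi_j}{g}\Bigr].
\]
We write $\alpha_{\max}=\max_j\alpha_j$.
\end{definition}
The gain is the expected saving per observation, relative to the best single Gaussian, when each observation receives its cheapest label. It is governed by the constant
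\[
\kappa=\sqrt{\pi e^3/6}\approx3.243,\qquad \log\kappa=1+\tfrac12\log\frac{\pi e}{6}=1.17648\ldots
\]

\begin{theorem}\label{t:gain}
\begin{enumerate}
\item[(a)] For every $M\in[1,\kappa)$ there is $\eta>0$, depending only on $M$, with the following property. In every dimension, if $\|r-1\|\le\eta$, then for all $k$ and all $\theta$,
\[
\Gain_P(\theta)\le-\eta(1-\alpha_{\max})+2\|(r-M)_+\|.
\]
In particular, no gain is positive if also $r\le M$.
\item[(b)] For every $M>\kappa$ and $\eta>0$ there is a distribution $P$ with $r\le M$ and $\|r-1\|\le\eta$ for which some $\theta$ with $k=2$ has positive gain.
\item[(c)] In every dimension, if $r\le41/40$, then $\Gain_P(\theta)\le-(1-\alpha_{\max})^2/1600$ for all $k$ and all $\theta$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{a:gain}.

The constant can be understood as follows. Give a separate label to a thin slab in which $r$ is about $M$. Each point of the slab saves $\log M$, because the slab now receives its correct probability. It loses $\frac12\log(\pi e/6)$, because a nearly uniform distribution is encoded as a Gaussian. The labels of all the other points also become slightly more expensive, which adds up to one nat per point of the slab. Thus the slab pays off when $M>\kappa$. Theorem~\ref{t:gain}(a) shows that near a Gaussian no class of another shape, and no combination of classes, can pay off at a smaller value of $M$.

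\section{Limits of Model Change Sign Detection}

\subsection{Gradual Splits and the Critical Weight}
Fix a parent cluster $N(\mu_0,\Sigma_0)$. A \emph{split pattern} is a random vector $U$ in $\R^m$ with mean zero that takes $J\ge2$ distinct values $a_1,\dots,a_J$ with positive probabilities $w_1,\dots,w_J$. Let $S$ be its covariance matrix and let $w_{\min}=\min_iw_i$. At \emph{separation} $\Delta\ge0$ the observations are independent copies of
\begin{equation}\label{split}
\mu_0+\Sigma_0^{1/2}(\Delta U+Z),
\end{equation}
where $Z\sim N(0,I)$ is independent of $U$. We denote this distribution by $P_\Delta$. It is a GMM with $J$ components whenever $\Delta>0$.

The \emph{two-way split} with weight $w\in(0,1/2]$ is $U=(B-w)\bm e$, where $B$ is Bernoulli$(w)$ and $\bm e$ is a unit vector. In this case $\Delta$ is the Mahalanobis distance between the two means.

\begin{definition}
The \emph{cumulant excess} of a pattern is $H(U)=\max_{u\in\R^m}h(u)$, where
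\[
h(u)=\log E\,e^{\langle u,U\rangle}-\tfrac12u^\top Su.
\]
For the two-way split we denote it by $H_2(w)$. If $H(U)>\log\kappa$, we set
\[
\underline u=\inf\{|u|:h(u)\ge\log\kappa\},\qquad
\overline u=\inf\{|u|:h(u)>\log\kappa\}.
\]
\end{definition}

Although $P_\Delta$ approaches a Gaussian as $\Delta\to0$, the supremum of $r$ need not approach $1$. It tends to $e^{H(U)}$, because of points at distance of order $1/\Delta$ from the center (Lemma~\ref{l:ratio}). We therefore have to compare $H(U)$ with $\log\kappa$.

\begin{theorem}\label{t:weight}
\begin{enumerate}
\item[(a)] The function $H_2$ is continuous on $(0,1/2]$. There is a number $w_*\in(0.136,0.137)$ such that $H_2(w)>\log\kappa$ for $w<w_*$ and $H_2(w)<\log\kappa$ for $w>w_*$.
\item[(b)] Every pattern satisfies $H(U)\le H_2(w_{\min})$. Equality holds if $a_1,\dots,a_J$ are affinely independent.
\item[(c)] For a two-way split with $w<w_*$, both $\underline u$ and $\overline u$ equal the smallest positive root $u_w$ of
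\[
\log(1-w+we^u)-wu-\tfrac12w(1-w)u^2=\log\kappa.
\]
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{a:weight}.

\subsection{The Earliest Possible Detection}
\begin{definition}
Let $\bm x$ be a sample of size $n$ from $P_{\Delta_n}$. The sequence $(\Delta_n)$ is \emph{invisible} if
\[
\mathrm{Prob}\bigl[L(\bm x,\bm z;k)>L(\bm x;1)\text{ for all }2\le k\le K\text{ and all }\bm z\bigr]\to1.
\]
It is \emph{visible} if $\mathrm{Prob}[\min_{\bm z}L(\bm x,\bm z;2)<L(\bm x;1)]\to1$.
\end{definition}
Invisibility covers all labellings simultaneously. It therefore applies to randomized rules, to exhaustive search, and to rules that know the true parameters.

\begin{theorem}\label{t:main}
Fix $m$, $K$, the parent cluster and the pattern $U$. Assume \eqref{An} and \eqref{pen}, and assume that $\G(A_n)$ contains the Gaussian fit of $P_\Delta$ for all $\Delta\in[0,1]$.
\begin{enumerate}
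\item[(a)] If $H(U)<\log\kappa$, there is $\Delta_0>0$ such that every sequence in $[0,\Delta_0]$ is invisible. The number $\Delta_0$ depends only on the distribution of $U$ within its linear span. For the two-way split with $w=1/2$ one may take $\Delta_0=1$.
\item[(b)] Let $H(U)>\log\kappa$. Every sequence with
\[
\limsup_n\Delta_n\sqrt{2\log n}<\underline u
\]
is invisible. If moreover $A_n/\log n\to\infty$, there is $\Delta_1>0$ such that every sequence in $[0,\Delta_1]$ with
\[
\liminf_n\Delta_n\sqrt{2\log n}>\overline u
\]
is visible.
\item[(c)] If $A_n$ is bounded, then for every pattern there is $\Delta_2>0$ such that every sequence in $[0,\Delta_2]$ is invisible. Here $\Delta_2$ may depend on $m$, the parent and the bound.
\item[(d)] For every pattern there are $c,C,\Delta_3>0$ such that the following holds for every sequence in $(0,\Delta_3]$. With probability tending to one, each labelling with $k\le K$ and $L(\bm x,\bm z;k)\le L(\bm x;1)$ leaves at most a fraction $C(e^{-c/\Delta_n^2}+n^{-1/3})$ of the observations outside its largest class.
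\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{a:main}.

By Theorem~\ref{t:weight}, part (a) applies whenever $w_{\min}>w_*$. Part (b) applies whenever $w_{\min}<w_*$ and the centers are affinely independent. For instance, an equal split with affinely independent centers falls under (a) if it has at most seven parts, and under (b) if it has eight or more. Part (d) shows that even a successful labelling does not find the actual parts at small separation. In our construction the new class is a thin slab far out in the tail.

These limits come from the code, since the data reveal the split much earlier. For a two-way split, the third cumulant of $\Delta U+Z$ along $\bm e$ is $w(1-w)(1-2w)\Delta^3$. For $w=1/2$ the fourth cumulant is $-\Delta^4/8$. Sample cumulants have errors $O_P(n^{-1/2})$, and these cumulants vanish for a Gaussian. Hence a moment test succeeds once $\Delta\gg n^{-1/6}$, or $\Delta\gg n^{-1/8}$ if $w=1/2$. Table~\ref{tab} compares the sample sizes.

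\begin{table}[h]
\centering
\caption{Sample sizes for a two-way split as $\Delta\to0$, under the assumptions of Theorem~\ref{t:main} with $A_n/\log n\to\infty$.}\label{tab}
\medskip
\begin{tabular}{|l|c|c|}\hline
Weight & Sufficient for a moment test & Code \eqref{code} with the best labels\\\hline
$w=1/2$ & $n\gg\Delta^{-8}$ & invisible as $n\to\infty$\\
$w_*<w<1/2$ & $n\gg\Delta^{-6}$ & invisible as $n\to\infty$\\
$0<w<w_*$ & $n\gg\Delta^{-6}$ & threshold at $\log n\sim u_w^2/(2\Delta^2)$\\\hline
\end{tabular}
\end{table}

\section{Relation to Continuous Model Selection}
We now apply Theorem~\ref{t:main} to the procedures of \cite{yh}. Suppose that the model selected at the previous time has one component. The transition probabilities used there are then $1-\gamma/2$ for $k=1$ and $\gamma/2$ for $k=2$, with $\gamma\in(0,1)$. Put
\[
Q=L(\bm x,\bm z;2)-L(\bm x;1),\qquad b_\gamma=\log\frac{2-\gamma}{\gamma}>0.
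\]
SDMS with weight $\lambda>0$ switches to two components only if $Q+\lambda b_\gamma\le0$. The normalized Ddim with temperature parameter $\beta$ is
\begin{equation}\label{ddim}
\Dd=1+\frac{1}{1+\exp\{\beta(Q+b_\gamma)\}},
\end{equation}
and the choice made in \cite{yh} is $\beta=n^{-1/2}$.

\begin{corollary}\label{cor}
Under the assumptions of Theorem~\ref{t:main}, consider a fixed number of time steps starting from the one-component model, with $\gamma$ not depending on $n$. Suppose that the separation at each step is an invisible sequence.
\begin{enumerate}
\item[(a)] With probability tending to one, for every choice of labels, SDMS outputs $1$ at all steps and $\Dd<3/2$ for every $\beta>0$.
\item[(b)] If the labels minimize the codelength and $\beta=n^{-1/2}$, then $\Dd\to3/2$ in probability at each step, just as it does when there is no split.
\end{enumerate}
\end{corollary}
\begin{proof}
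By a union bound, with probability tending to one we have $Q>0$ at all steps and for all labels. This gives (a). The constant labelling has $Q=\pen_n(2)-\pen_n(1)\le n^{o(1)}$. The minimizing labels therefore satisfy $\beta Q\to0$ in probability, which gives (b).
\end{proof}

For two equal parts at a fixed distance $\Delta\in(0,1]$, no choice of labels thus makes $\Dd$ converge to the true value $2$. A labelling rule could still move $\Dd$ inside $(1,3/2)$, by running a test of its own and choosing poor labels on purpose when the test accepts. The corollary does not exclude this, but such a signal would come from the test.

For labels sampled from a consistent posterior, the point of detection has a closed form. This is the standard entropy calculation behind ICL \cite{icl,baudry}, which we record for comparison. Let $\mathrm{Ent}(w)=-w\log w-(1-w)\log(1-w)$.

\begin{proposition}\label{p:sample}
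Consider a two-way split with fixed $\Delta>0$. Assume \eqref{pen}, and assume that both parts and the Gaussian fit belong to $\G(A_n/2)$. Draw the labels independently from the posterior under a consistent estimate of the mixture. Then, in probability,
\[
\frac Qn\to\mathrm{Ent}(w)-\frac12\log\bigl(1+w(1-w)\Delta^2\bigr).
\]
\end{proposition}
The proof is in Appendix~\ref{a:props}.

With these labels and $\beta=n^{-1/2}$, the index \eqref{ddim} converges to a step function of $\Delta$. The step is at $\Delta^2=(e^{2\mathrm{Ent}(w)}-1)/(w(1-w))$, which is also where SDMS switches. For two equal parts this is $\Delta=2\sqrt3$. By Theorem~\ref{t:main}(a), better labels can reduce the separation at which SDMS switches by a factor of at most $2\sqrt3$, in any dimension.

\section{Conclusion}
We have bounded how early a complete-variable code can favor a larger model when one Gaussian cluster splits into parts with a common covariance. If every part weighs more than $w_*$, there is a blind period that larger batches and better labels do not remove. For a two-way split with a lighter part and loose enough parameter bounds, the threshold decreases only as $1/\sqrt{\log n}$. Both facts follow from the constant $\sqrt{\pi e^3/6}$. They suggest that a method intended to respond at polynomially small separations should avoid paying for hard labels.

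Several questions remain. For two equal parts, we have proved that the blind period ends between $\Delta=1$ and $\Delta=2\sqrt3$, and the computation in \cite{ts} lowers the upper end to about $3.04$. We do not know the exact value. We have not settled the boundary case $H(U)=\log\kappa$, and we have not treated a cluster that splits in the presence of other clusters.

\appendix

\section{Proof of Theorem \ref{t:gain}}\label{a:gain}
The statement is invariant under affine maps, so let $g=N(0,I)$. Then $E_Pq=E_gq$ for every polynomial $q$ of degree at most two. Components of weight zero may be dropped.

\subsection{A Single Component}
A \emph{component} is a pair $(\alpha,\varphi)$ with $0<\alpha\le1$ and $\varphi$ Gaussian. We associate with it the quadratic polynomial $\ell=\log(\alpha\varphi/g)$. After a rotation, $\varphi=N(\mu,\mathrm{diag}(s_i))$. Put
\begin{align*}
D&=\KL(\varphi\|g)=\tfrac12\sum_i(s_i-1-\log s_i+\mu_i^2),\\
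D'&=\KL(g\|\varphi)=\tfrac12\sum_i(s_i^{-1}-1+\log s_i+\mu_i^2/s_i).
\end{align*}
Under $\varphi$ we can write, with independent standard normal $Z_i$ and $b_i=\sqrt{s_i}\mu_i$,
\begin{equation}\label{rep}
\ell=\log\alpha+D+\sum_i\Bigl(\frac{s_i-1}{2}(Z_i^2-1)+b_iZ_i\Bigr).
\end{equation}
Hence $v:=\Var_\varphi\ell=\sum_i((s_i-1)^2/2+b_i^2)$. Under $g$ we have
\[
E_g\ell=\log\alpha-D',\qquad \Var_g\ell=\sum_i\Bigl(\frac{(s_i-1)^2}{2s_i^2}+\frac{b_i^2}{s_i^3}\Bigr).
\]
If $s_i\ge s_0$ for all $i$, where $0<s_0\le1$, then termwise comparison gives
\begin{equation}\label{comp}
D+D'\le v/s_0^2,\qquad \Var_g\ell\le v/s_0^3,\qquad \Var_g\ell\le2D'/s_0.
\end{equation}
The last inequality uses $y-\log(1+y)\ge y^2/(2\max(1,1+y))$ with $y=s_i^{-1}-1$.

The characteristic function of the $i$th summand in \eqref{rep} has modulus $c_i^{-1/4}\exp(-t^2b_i^2/(2c_i))$, where $c_i=1+t^2(s_i-1)^2$. Since $c_i\exp(2t^2b_i^2/c_i)\ge c_i+2t^2b_i^2$, multiplying over $i$ yields
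\begin{equation}\label{cf}
|E_\varphi e^{\mathrm it\ell}|\le(1+2vt^2)^{-1/4}.
\end{equation}

Let $\psi(l)=1-(1+l)_+e^{-l}\ge0$. We call $\xi=E_\varphi\psi(\ell)$ the \emph{defect} of the component. Because $\alpha\varphi e^{-\ell}=g$,
\begin{equation}\label{defect}
E_g(1+\ell)_+=\alpha(1-\xi).
\end{equation}
The first lemma says that a component with a small defect is close to $(1,g)$.

\begin{lemma}\label{l:defect}
Suppose that $\xi\le1/40$, and put $d=-E_g\ell$. Then
\[
1-\alpha\le d\le4.9\sqrt\xi,\qquad \alpha\ge0.46,\qquad \|\ell\|^2\le53\,\xi,\qquad \|\ell\|^2\le5d.
\]
Consequently, every component satisfies $\xi\ge(1-\alpha)^2/40$.
\end{lemma}
\begin{proof}
Since $(1-y)e^y\le(1+y)e^{-y}$ on $[0,1]$, we have
\[
\psi(l)\ge1-(1+|l|)e^{-|l|}=\frac2\pi\int_{\R}\frac{1-\cos tl}{(1+t^2)^2}\,dt.
\]
Put $\varrho=\sqrt{2v}$. By \eqref{cf} and the inequality $1-y^{1/4}\ge(1-y)/4$,
\[
\xi\ge\frac1{2\pi}\int_{\R}\frac{\varrho^2t^2\,dt}{(1+\varrho^2t^2)(1+t^2)^2}=\frac{\varrho^2}{4(1+\varrho)^2}.
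\]
As $\xi\le1/40$, this gives $\varrho\le0.463$ and $v\le2(1+\varrho)^2\xi\le4.3\,\xi$. Also $s_i\ge1-\varrho\ge0.537$ for all $i$. Hence \eqref{comp} gives
\[
D+D'\le15\,\xi\le2.4\sqrt\xi,\qquad \Var_g\ell\le28\,\xi,\qquad \Var_g\ell\le4D'.
\]

We next bound the mean $\bar\ell=E_\varphi\ell$ from below. The function $F(l)=\min(l_-,1)$ is nonincreasing and $1$-Lipschitz, and $\psi\ge F^2/2$. Therefore
\[
F(\bar\ell)\le E_\varphi F(\ell)+E_\varphi(\ell-\bar\ell)_+\le\sqrt{2\xi}+\tfrac12\sqrt v\le2.5\sqrt\xi<1,
\]
so $\bar\ell\ge-2.5\sqrt\xi$. It follows that $d=D+D'-\bar\ell\le4.9\sqrt\xi\le0.775$.

Since $d=-\log\alpha+D'$, we obtain $d\ge1-\alpha$, $d\ge D'$ and $\alpha\ge e^{-0.775}\ge0.46$. Both bounds on $\|\ell\|^2=d^2+\Var_g\ell$ now follow. The last assertion follows from $1-\alpha\le4.9\sqrt\xi$ if $\xi\le1/40$, and is trivial otherwise.
\end{proof}

The second lemma is the source of the constant $\kappa$. Let $\Phi(\alpha_0)$ be the supremum of $E_g\ell_+/\alpha$ over all dimensions and all components with $\alpha\le\alpha_0$.

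\begin{lemma}\label{l:small}
We have $\lim_{\alpha_0\to0}\Phi(\alpha_0)\le1/\kappa$. If the dimension is fixed and $\varphi$ is restricted to a fixed set $\G(A)$, the corresponding limit is $0$.
\end{lemma}
\begin{proof}
Let $f(l)=l_+e^{-l}$, so that $E_g\ell_+/\alpha=E_\varphi f(\ell)$. The function $f$ is $1$-Lipschitz and takes values in $[0,1]$.

\emph{Step 1.} Let $\rho$ be a probability density on a bounded interval whose logarithm is affine there. We show that
\begin{equation}\label{trunc}
\KL(\rho\|\phi)\ge\tfrac12\log(\pi e/6)\quad\text{for every Gaussian density }\phi.
\end{equation}
By affine invariance, take $\rho(y)\propto e^{ty}$ on $[-1,1]$ with $t\ge0$. Let $\Lambda(t)=\log(\sinh t/t)$. Then $\rho$ has variance $\Lambda''(t)$ and entropy $\log2+\Lambda(t)-t\Lambda'(t)$. The minimum of the divergence over $\phi$ is thus
\[
N(t)=\tfrac12\log(2\pi e\Lambda''(t))-\log2-\Lambda(t)+t\Lambda'(t).
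\]
We have $N(0)=\frac12\log(\pi e/6)$, and
\[
N'(t)=\frac{\Lambda''(t)}2\,\frac{d}{dt}\Bigl(t^2-\frac1{\Lambda''(t)}\Bigr),\qquad
t^2-\frac1{\Lambda''(t)}=-\frac{t^4}{\sinh^2t-t^2}.
\]
The function $(\sinh^2t-t^2)/t^4$ is a power series in $t^2$ with positive coefficients. Hence $N'\ge0$, which proves \eqref{trunc}.

\emph{Step 2.} We show that for a standard normal $Z$ and all real $b,c$,
\begin{equation}\label{oned}
Ef(c+bZ-Z^2/2)\le1/\kappa.
\end{equation}
Let $l(y)=c+by-y^2/2$ and let $\phi$ be the standard normal density. The set $I=\{l>0\}$ is a bounded interval, which we may assume to be nonempty. Put $a=\int_I\phi e^{-l}$ and $\rho=\phi e^{-l}1_I/a$. The logarithm of $\rho$ is affine on $I$. By \eqref{trunc}, the left side of \eqref{oned} is
\[
a\bigl(-\log a-\KL(\rho\|\phi)\bigr)\le e^{-1-\KL(\rho\|\phi)}\le1/\kappa.
\]

\emph{Step 3.} The Fourier transform of $f$ is $(1+\mathrm it)^{-2}$. By \eqref{cf},
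\[
E_\varphi f(\ell)\le\frac1{2\pi}\int_{\R}\frac{dt}{(1+2vt^2)^{1/4}(1+t^2)}.
\]
So there is an absolute constant $V$ such that $E_\varphi f(\ell)\le1/\kappa$ whenever $v\ge V$.

Fix $s_0\in(0,1)$. Suppose that $s_i<s_0$ for some $i$. Subtracting $s_iZ_i^2/2$ from \eqref{rep} changes $E_\varphi f(\ell)$ by at most $s_0/2$. Conditioning on the other coordinates and applying \eqref{oned}, we get $E_\varphi f(\ell)\le1/\kappa+s_0/2$.

In the remaining case, $v\le V$ and $s_i\ge s_0$ for all $i$. Then $D\le V/s_0^2$ by \eqref{comp}. For small $\alpha$, Chebyshev's inequality gives
\[
E_\varphi f(\ell)\le\mathrm{Prob}_\varphi[\ell>0]\le\frac{V}{(\log(1/\alpha)-V/s_0^2)^2},
\]
which tends to $0$ with $\alpha$. Letting first $\alpha_0\to0$ and then $s_0\to0$ proves the first assertion. On a fixed $\G(A)$ the last case always applies, with suitable $V$ and $s_0$. This proves the second assertion.
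\end{proof}

\subsection{Proof of Part (c)}
We claim that each component satisfies $E_P(1+\ell)_+\le\alpha(1-\xi/40)$. If $\xi\ge1/40$, this follows from \eqref{defect}, because $\frac{41}{40}(1-\xi)\le1-\xi/40$. If $\xi\le1/40$, we use $E_P\ell=E_g\ell$, the inequality $(1+l)_-\le l^2/4$, and Lemma~\ref{l:defect}:
\[
E_P(1+\ell)_+-E_g(1+\ell)_+=E_g[(r-1)(1+\ell)_-]\le\frac1{40}\cdot\frac{53\,\xi}{4}\le\frac{29}{40}\,\alpha\xi.
\]
Together with \eqref{defect}, this proves the claim.

Let $\ell_j$ and $\xi_j$ belong to the $j$th component of $\theta$. Then
\[
1+\Gain_P(\theta)\le\sum_jE_P(1+\ell_j)_+\le1-\frac1{40}\sum_j\alpha_j\xi_j\le1-\frac{(1-\alpha_{\max})^2}{1600}.
\]
This proves part (c). \qed

\subsection{Proof of Part (a)}
Let $\ell^*=\max_j\ell_j$. We have $E_ge^{\ell^*}\le\sum_j\alpha_j=1$ and $(1+l)_+^2\le2e^l$, so $\|(1+\ell^*)_+\|\le\sqrt2$. The Cauchy--Schwarz inequality and \eqref{defect} give
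\[
\Gain_P(\theta)\le E_g(1+\ell^*)_+-1+\sqrt2\,\eta\le\sqrt2\,\eta-\sum_j\alpha_j\xi_j.
\]
If $\xi_j\ge3\eta$ for all $j$, the gain is at most $-\eta$ and we are done.

Otherwise we may assume that $\xi_1<3\eta$. Take $\eta\le10^{-3}$ and put $d=-E_g\ell_1$. By Lemma~\ref{l:defect},
\[
1-\alpha_1\le d\le9\sqrt\eta,\qquad \|\ell_1\|^2\le\min(159\,\eta,\,5d).
\]
Gaussian hypercontractivity \cite[Ch.~5]{janson} states that $E_gq^4\le81\|q\|^4$ for every polynomial $q$ of degree at most two. Hence $E_g\ell_1^4\le C_0\eta d$ for an absolute constant $C_0$.

Fix $\tau>0$ with $Me^\tau<\kappa$, and let $W=\ell^*-\ell_1\ge0$. Pointwise,
\[
W\le\sum_{j\ge2}(\ell_j+\tau)_++(-\ell_1-\tau)_+\le\sum_{j\ge2}(\ell_j+\tau)_++\frac{\ell_1^4}{\tau^3}.
\]
The polynomial $\ell_j+\tau$ belongs to the component $(e^\tau\alpha_j,\varphi_j)$, and $\sum_{j\ge2}\alpha_j\le d$. Therefore
\[
M\,E_gW\le\Bigl(Me^\tau\,\Phi(9e^\tau\sqrt\eta)+\frac{MC_0\eta}{\tau^3}\Bigr)d\le(1-\eta)d.
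\]
By Lemma~\ref{l:small}, the last inequality holds once $\eta$ is small enough in terms of $M$. Moreover, $\|W\|\le\|\ell^*_+\|+\|\ell_1\|\le\sqrt2+\sqrt{159\eta}\le2$. Since $r\le M+(r-M)_+$, we conclude that
\[
\Gain_P(\theta)=-d+E_g[rW]\le-\eta d+2\|(r-M)_+\|.
\]
As $d\ge1-\alpha_1\ge1-\alpha_{\max}$, part (a) follows. \qed

\medskip
We note a variant for later use. If the dimension is fixed and all $\varphi_j$ lie in a fixed $\G(A)$, the second assertion of Lemma~\ref{l:small} applies. The same proof, with $\tau=1$, then gives part (a) for \emph{every} finite $M$, with $\eta$ depending also on $m$ and $A$.

\subsection{Proof of Part (b)}
We use Theorem~\ref{t:weight} and Lemmas~\ref{l:ratio} and \ref{l:slab} below, whose proofs do not rely on Theorem~\ref{t:gain}. By Theorem~\ref{t:weight}(a) there is a weight $w$ with $\log\kappa<H_2(w)<\log M$. Consider this two-way split with $\Delta$ small. Lemma~\ref{l:ratio} gives $r\le M$ and $\|r-1\|\le\eta$. Lemma~\ref{l:slab} gives a parameter with two components and positive gain. \qed

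\section{Proof of Theorem \ref{t:weight}}\label{a:weight}
Put $y_i=\langle u,a_i\rangle$. Then $\sum_iw_iy_i=0$ and $h(u)=\log\sum_iw_ie^{y_i}-\frac12\sum_iw_iy_i^2$. If the $a_i$ are affinely independent, every $y$ with $\sum_iw_iy_i=0$ arises from some $u$. We use the variational formula
\[
\log\sum_iw_ie^{y_i}=\max_q\Bigl\{\sum_iq_iy_i-\sum_iq_i\log\frac{q_i}{w_i}\Bigr\},
\]
where $q$ ranges over probability vectors. Maximizing first over $y$ gives
\begin{equation}\label{dual}
H(U)\le\max_q\Bigl\{\frac12\sum_i\frac{(q_i-w_i)^2}{w_i}-\sum_iq_i\log\frac{q_i}{w_i}\Bigr\},
\end{equation}
with equality in the affinely independent case.

\emph{Parts (a) and (c).} By \eqref{dual}, $H_2(w)=\max_{0\le q\le1}G(q,w)$, where
\[
G(q,w)=\frac{(q-w)^2}{2w(1-w)}-q\log\frac qw-(1-q)\log\frac{1-q}{1-w}.
\]
Thus $H_2$ is continuous. Differentiation gives
\[
\frac{\partial G}{\partial w}=-\frac{(q-w)^2(1-2w)}{2w^2(1-w)^2}.
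\]
Hence $H_2$ is nonincreasing on $(0,1/2]$, and strictly decreasing where it is positive. Pinsker's inequality gives $H_2(1/2)=0$. Taking $q=1$ gives $H_2(w)\ge(1-w)/(2w)+\log w$, so $H_2(0.136)>1.181>\log\kappa$. Therefore $w_*$ exists and exceeds $0.136$.

For the two-way split, $h$ depends only on the coordinate $u$ along $\bm e$, and
\[
h(u)=\log(1-w+we^u)-wu-\tfrac12w(1-w)u^2.
\]
Let $w<1/2$. We have $h(0)=h'(0)=0$. The second derivative is positive for $0<u<2\log((1-w)/w)$ and negative outside the closure of this interval. Hence $h<0$ on the negative half-line. On the positive half-line, $h$ increases strictly to a unique maximum and then decreases. This proves (c).

For $w=0.137$ we have $h'(7)>0.99-0.97>0$, so the maximizer exceeds $7$. For $u\ge7$ we have $\log(1-w+we^u)\le\log w+u+e^{-7}(1-w)/w$. It follows that
\[
H_2(w)\le\frac{1-w}{2w}+\log w+\frac{1-w}{w}e^{-7}<1.168<\log\kappa.
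\]
Hence $w_*<0.137$, which completes (a).

\emph{Part (b).} The maximum in \eqref{dual} is attained at a point with all $q_i>0$, because $-q\log q$ has infinite slope at zero. By the Lagrange condition, $q_i/w_i-\log(q_i/w_i)$ does not depend on $i$. By strict convexity, the ratios $q_i/w_i$ take at most two values.

Merging indices with equal ratios leaves both sums in \eqref{dual} unchanged. The maximum is therefore either $0$ or at most $H_2(w')$ for some $w'\in[w_{\min},1/2]$. In both cases it is at most $H_2(w_{\min})$. Conversely, the vectors $q$ that are proportional to $w$ outside the lightest part attain $H_2(w_{\min})$. \qed

\section{Proof of Theorem \ref{t:main}}\label{a:main}
We may assume that $\Delta_n\le1$. We work in the coordinates
\[
y=(I+\Delta^2S)^{-1/2}\Sigma_0^{-1/2}(x-\mu_0),
\]
in which the Gaussian fit of $P_\Delta$ is $g=N(0,I)$. A Gaussian is called \emph{admissible} if it belongs to $\G(A_n)$ in the original coordinates. By assumption, $g$ is admissible. There is a constant $C$ such that, in the new coordinates, all admissible Gaussians lie in $\G(CA_n)$. If $A_n\to\infty$, then all members of $\G(A_n/C)$ are admissible for large $n$.

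\subsection{The Density Ratio and the Slab}
\begin{lemma}\label{l:ratio}
As $\Delta\to0$, the ratio $r$ of $P_\Delta$ satisfies:
\begin{enumerate}
\item[(i)] $\log r(y)-h(\Delta y)\to0$ uniformly for $\Delta y$ in any bounded set;
\item[(ii)] $\sup_y\log r(y)\to H(U)$;
\item[(iii)] $\|r-1\|\to0$.
\end{enumerate}
The quantities in (ii) and (iii) depend only on $\Delta$ and the distribution of $U$ within its span.
\end{lemma}
\begin{proof}
With $u=(I+\Delta^2S)^{1/2}\Delta y$, direct calculation gives
\[
\log r(y)=\log E\,e^{\langle u,U\rangle-\Delta^2|U|^2/2}-\tfrac12u^\top S(I+\Delta^2S)^{-1}u+\tfrac12\log\det(I+\Delta^2S).
\]
This depends only on the projection of $y$ onto the span of $U$. It differs from $h(u)$ by at most $C\Delta^2(1+u^\top Su)$, which proves (i).

We also have $h(u)\le(u^\top Su/w_{\min})^{1/2}-u^\top Su/2$. Thus, for small $\Delta$, both $h(u)$ and $\log r(y)$ are negative once $u^\top Su$ exceeds a fixed constant. Both suprema are nonnegative, so (ii) follows. Finally, $r\to1$ pointwise by (i), and (iii) follows from (ii) and bounded convergence.
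\end{proof}

\begin{lemma}\label{l:slab}
Let $h(u_0)>\log\kappa$, and rotate the coordinates so that $u_0$ points along the first axis. There are $\zeta,c,C,\Delta_1>0$ such that the following holds for $0<\Delta\le\Delta_1$. Put $t=|u_0|/\Delta$ and $\delta=\zeta\Delta$, and let
\[
\mathcal S=\{y:t\le y^{(1)}\le t+\delta\},\qquad \alpha=P_\Delta(\mathcal S),\qquad
\varphi=N\Bigl(t+\frac\delta2,\frac{\delta^2}{12}\Bigr)\otimes N(0,I_{m-1}).
\]
Let $F=\log(\alpha\varphi/g)$ on $\mathcal S$ and $F=\log(1-\alpha)$ elsewhere. Then
\[
E_{P_\Delta}F\ge c\alpha,\qquad E_{P_\Delta}F^2\le C\alpha,\qquad \alpha\ge c\Delta e^{-t^2/2}.
\]
In particular, the parameter with components $(1-\alpha,g)$ and $(\alpha,\varphi)$ has positive gain.
\end{lemma}
\begin{proof}
Let $p_1$ and $g_1$ be the densities of the first coordinate under $P_\Delta$ and $g$. By Lemma~\ref{l:ratio} and bounded convergence in the other coordinates, $p_1/g_1\to e^{h(u_0)}$ uniformly on $[t,t+\delta]$. For $\zeta\le1$ we have $g_1=g_1(t)e^{O(\zeta)}$ on this interval.

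Write $\epsilon$ for terms that are uniformly $O(\zeta)+o(1)$ as $\Delta\to0$. Then $p_1=g_1(t)e^{h(u_0)+\epsilon}$ on the interval, and $\alpha=\delta g_1(t)e^{h(u_0)+\epsilon}$. This gives the bound on $\alpha$ and shows that $\alpha\to0$. On $\mathcal S$ we obtain
\[
F=h(u_0)-\frac12\log\frac\pi6-\frac{6(y^{(1)}-t-\delta/2)^2}{\delta^2}+\epsilon.
\]
Thus $F$ is bounded on $\mathcal S$ and is $O(\alpha)$ elsewhere, which gives the second moment bound.

The conditional density of $y^{(1)}$ on $\mathcal S$ is $e^\epsilon/\delta$. So the conditional mean of $F$ on $\mathcal S$ is $h(u_0)-\frac12\log(\pi e/6)+\epsilon$. Since $(1-\alpha)\log(1-\alpha)\ge-\alpha$,
\[
E_{P_\Delta}F\ge\alpha\bigl(h(u_0)-\log\kappa+\epsilon\bigr).
\]
It remains to choose $\zeta$ small and then $\Delta_1$ small.
\end{proof}

\subsection{From Expected to Observed Codelengths}
Write $P=P_{\Delta_n}$, and let $y_1,\dots,y_n$ be the sample. Consider a labelling $\bm z$ with class sizes $n_j$. Let $\theta(\bm z)$ attain the maximum in \eqref{code}, with the empty classes dropped. Its weights are $\alpha_j=n_j/n$. Let $\ell_j$ be the polynomials of its components, and put
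\[
T(\bm z)=\sum_{i=1}^n\ell_{z_i}(y_i).
\]
If $T_1$ denotes this sum for the constant labelling, then
\begin{equation}\label{diff}
L(\bm x;1)-L(\bm x,\bm z;k)=T(\bm z)-T_1-\bigl(\pen_n(k)-\pen_n(1)\bigr).
\end{equation}

For any $n'$ points with empirical mean $\hat\mu$ and nonsingular empirical covariance $\hat\Sigma$, the maximum of $\sum\log(\varphi/g)$ over all Gaussians $\varphi$ is $n'\KL(N(\hat\mu,\hat\Sigma)\|g)$. If $(\hat\mu,\hat\Sigma)$ is close to $(0,I)$, this is at most
\begin{equation}\label{quad}
Cn'\bigl(|\hat\mu|^2+|\hat\Sigma-I|^2\bigr).
\end{equation}
The fourth moments of $P$ are bounded uniformly in $n$, and $g$ is admissible. Hence $0\le T_1=O_P(1)$.

We also need a uniform deviation bound. Consider the maxima of $K$ quadratic polynomials with coefficients in $[-1,1]$. These functions are bounded by $C(1+|y|^2)$ and are Lipschitz in their coefficients with the same bound. For such a class, the bracketing maximal inequality \cite[Example~19.7 and Corollary~19.35]{vdv} bounds the expected supremum of the difference between empirical and true means by $Cn^{-1/2}$. The coefficients of our $\ell_j$ are at most $(\log n)^{O(1)}$, because $\alpha_j\ge1/n$. By scaling and Markov's inequality, with probability tending to one,
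\begin{equation}\label{unif}
T(\bm z)/n\le\Gain_P(\theta(\bm z))+n^{-1/3}\quad\text{for all }\bm z.
\end{equation}

The error in \eqref{unif} is far larger than the penalty. The next lemma removes it for the labellings that matter.

\begin{lemma}\label{l:transfer}
Suppose that there are constants $c,M,\alpha_0>0$ and $0<\vartheta<1$, and sets $B_n\subset\{|y|^2\le4\log n\}$ with $nP(B_n^c)\to0$, such that for large $n$:
\begin{enumerate}
\item[(i)] $\Gain_P(\theta)\le-c(1-\alpha_{\max})^2+n^{-1/3}$ for all $\theta$ with admissible components;
\item[(ii)] $r\le M$ on $B_n$, and $M\,E_g\ell_+\le\vartheta\alpha$ for every component with $\varphi$ admissible and $\alpha\le\alpha_0$.
\end{enumerate}
Then $\max_{\bm z}T(\bm z)=O_P(\log\log n)$, and $(\Delta_n)$ is invisible.
\end{lemma}
\begin{proof}
We work on the event that \eqref{unif} holds and all $y_i$ lie in $B_n$. Number the classes so that the first is the largest, and put $s=n-n_1$. If $s>n^{6/7}$, then (i) and \eqref{unif} give $T(\bm z)/n\le-cn^{-2/7}+2n^{-1/3}$, which is negative for large $n$. We may therefore assume that $s\le n^{6/7}$. All estimates below are uniform in $\bm z$.

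\emph{The largest class.} Removing $s$ points changes the first two empirical moments by $O(s\log n/n)$, which tends to zero. We also have $n_1\log(n_1/n)\le-s+s^2/n$. By \eqref{quad},
\begin{equation}\label{large}
\sum_{i:z_i=1}\ell_1(y_i)\le-s+O_P(1)+O\Bigl(\frac{s^2\log^2n}{n}\Bigr)=-(1-o(1))s+O_P(1).
\end{equation}

\emph{The other classes.} Choose $\vartheta'\in(\vartheta,1)$, and then $\tau,\lambda\in(0,1)$ such that
\[
c':=\vartheta'-e^\tau(\vartheta+M\lambda)>0.
\]
The admissible log-densities are polynomials with coefficients at most $(\log n)^{O(1)}$. So there is a set $\mathcal N$ of at most $(\log n)^{O(1)}$ admissible Gaussians such that each admissible $\varphi$ satisfies $\varphi\le e^\tau\varphi'$ on $B_n$ for some $\varphi'\in\mathcal N$.

For $\varphi'\in\mathcal N$ and an integer $1\le\nu\le n^{6/7}$, let $\ell$ belong to the component $(\alpha,\varphi')$ with $\alpha=e^\tau\nu/n$. For $l\ge0$ we have $e^{\lambda l}-1\le\lambda l+\lambda^2e^l$. Using (ii) and $E_ge^\ell=\alpha$, we get, for large $n$,
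\[
E_P\exp(\lambda\ell_+1_{B_n})\le1+\lambda\alpha(\vartheta+M\lambda).
\]
By Markov's inequality, for every $b>0$,
\[
\mathrm{Prob}\Bigl[\sum_{i=1}^n(\ell_+1_{B_n})(y_i)>\vartheta'\nu+b\Bigr]\le e^{-\lambda c'\nu-\lambda b}.
\]
Take $b=C\log\log n$ with $C$ large. The sum of these probabilities over $\nu$ and $\varphi'$ then tends to zero. Outside this exceptional event, we apply the bound with $\nu=n_j$ and the element of $\mathcal N$ that covers $\varphi_j$. For every $j\ge2$ this gives
\begin{equation}\label{smallcl}
\sum_{i:z_i=j}\ell_j(y_i)\le\vartheta'n_j+C\log\log n.
\end{equation}

Adding \eqref{large} and \eqref{smallcl} yields
\[
T(\bm z)\le-(1-\vartheta'-o(1))s+KC\log\log n+O_P(1).
\]
This proves the first assertion. The second follows from \eqref{diff}, $T_1\ge0$ and \eqref{pen}.
\end{proof}

\subsection{Completion of the Proof}
For fixed $\epsilon\in(0,1)$, let $B_n=\{|y|^2\le2(1+\epsilon)\log n\}$. Its complement has probability $O(n^{-1-\epsilon/2})$ under $g$. Hence $nP(B_n^c)\to0$ whenever $r$ is bounded uniformly in $n$, as it is in each case below. By Lemma~\ref{l:small}, condition (ii) of Lemma~\ref{l:transfer} holds whenever $r\le M<\kappa$ on $B_n$.

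\emph{Part (a).} Choose $M$ with $e^{H(U)}<M<\kappa$, and take $\eta$ from Theorem~\ref{t:gain}(a). By Lemma~\ref{l:ratio}, there is $\Delta_0>0$ with the stated dependence such that $r\le M$ and $\|r-1\|\le\eta$ for all $\Delta\le\Delta_0$. Theorem~\ref{t:gain}(a) gives condition (i), and Lemma~\ref{l:transfer} applies.

For $w=1/2$ it suffices, by Theorem~\ref{t:gain}(c), to show that $r\le41/40$ for all $\Delta\le1$. At $\Delta=1$, the formula in the proof of Lemma~\ref{l:ratio} gives
\[
\sup\log r=\frac12\log\frac54-\frac18+\sup_{u\in\R}\Bigl(\log\cosh u-\frac25u^2\Bigr).
\]
We use the Legendre representation
\[
\log\cosh u=\max_{|q|\le1}\Bigl(uq-\sum_{j\ge1}\frac{q^{2j}}{2j(2j-1)}\Bigr).
\]
Maximizing over $u$ and putting $t=q^2$, we bound the last supremum by
\[
\max_{0\le t\le1}\Bigl(\frac t8-\frac{t^2}{12}-\frac{t^3}{30}-\frac{t^4}{56}\Bigr).
\]
At $t=1/2$ this polynomial is less than $0.0364$ and has slope in $(0,0.008)$. Its second derivative is at most $-1/6$, so its maximum is less than $0.0364+3(0.008)^2<0.0366$. Since $\frac12\log\frac54-\frac18<-0.0134$, we obtain $\sup\log r<0.0232<\log(41/40)$.

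For $\Delta<1$, consider the Markov kernel $x\mapsto\Delta x+\sqrt{1-\Delta^2}\,Z'$, where $Z'$ is an independent standard normal vector. It carries the law of $U+Z$ to the law of $\Delta U+Z$. It also carries the Gaussian fit of the former to that of the latter. Hence it preserves the inequality $p\le\frac{41}{40}g$.

\emph{Part (b), invisibility.} Here $\Delta_n\to0$. Choose $\epsilon$ so small that, for large $n$, the set $\Delta_nB_n$ lies in a fixed closed ball of radius less than $\underline u$ about the origin. The maximum of $h$ on this ball is less than $\log\kappa$. By Lemma~\ref{l:ratio}, there is $M<\kappa$ such that $r\le M$ on $B_n$ for large $n$. The same lemma shows that $r$ is uniformly bounded and that $\|r-1\|\to0$. Hence $\|(r-M)_+\|=O(n^{-1/2})$. Theorem~\ref{t:gain}(a) gives condition (i), and Lemma~\ref{l:transfer} applies.

\emph{Part (b), visibility.} Let $\Delta_1\le1$ be given by Lemma~\ref{l:slab} for a maximizer of $h$. It suffices to treat subsequences along which $\Delta_n$ converges. If the limit is positive, let $u_0$ be that maximizer. If the limit is zero, choose $u_0$ with
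\[
h(u_0)>\log\kappa,\qquad |u_0|<\liminf_n\Delta_n\sqrt{2\log n}.
\]
In both cases Lemma~\ref{l:slab} applies for large $n$, and $n\alpha\ge n^{c''}$ for some $c''>0$. Since $\Delta_n^{-2}=O(\log n)$ and $A_n/\log n\to\infty$, the Gaussian $\varphi$ of that lemma is admissible.

Label the observations according to whether they lie in the slab. By Chebyshev's inequality, with probability tending to one,
\[
T(\bm z)\ge\sum_iF(y_i)\ge cn\alpha/2.
\]
By \eqref{diff}, \eqref{pen} and $T_1=O_P(1)$, the sequence is visible.

\emph{Part (c).} Take $M=2e^{H(U)}$. All admissible Gaussians now lie in a fixed set $\G(A)$. For small $\Delta$, Lemma~\ref{l:ratio} and the variant noted after the proof of Theorem~\ref{t:gain}(a) give condition (i) of Lemma~\ref{l:transfer}. The second assertion of Lemma~\ref{l:small} gives condition (ii).

\emph{Part (d).} Take $\eta$ from Theorem~\ref{t:gain}(a) with $M=2$. By Lemma~\ref{l:ratio}, for small $\Delta$ the ratio $r$ is uniformly bounded and $\|r-1\|\le\eta$. Moreover, $r\le2$ on a ball $\{|y|\le c/\Delta\}$. The Gaussian tail bound therefore gives $\|(r-2)_+\|\le Ce^{-c/\Delta^2}$, with new constants $c,C$.

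For large $n$, \eqref{diff} shows that every labelling with $L(\bm x,\bm z;k)\le L(\bm x;1)$ has $T(\bm z)\ge0$. By \eqref{unif} and Theorem~\ref{t:gain}(a), such a labelling satisfies
\[
\eta\Bigl(1-\max_j\frac{n_j}{n}\Bigr)\le n^{-1/3}+2Ce^{-c/\Delta_n^2}.
\]
This finishes the proof of Theorem~\ref{t:main}. \qed

\section{Proofs of Propositions \ref{p:nml} and \ref{p:sample}}\label{a:props}
\begin{proof}[Proof of Proposition \ref{p:nml}]
Put $c_0=1$ and $c_s=\int\max_{\varphi\in\G(A_n)}\prod_{i\le s}\varphi(x_i)\,dx_1\cdots dx_s$. Then $C_n(1)=c_n$, and
\[
C_n(k)=\sum_{n_1+\dots+n_k=n}\frac{n!}{n_1!\cdots n_k!}\prod_j\Bigl(\frac{n_j}n\Bigr)^{n_j}c_{n_j}.
\]
A maximum of a product is at most the product of the maxima, so $\prod_jc_{n_j}\ge c_n$. For $k\ge2$ it follows that
\[
\frac{C_n(k)}{C_n(1)}\ge\sum_{s=0}^n\binom ns\Bigl(\frac sn\Bigr)^s\Bigl(1-\frac sn\Bigr)^{n-s}\ge c\sqrt n,
\]
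since each term is at least $c/\sqrt n$ by Stirling's formula.

For the upper bound, put $\delta=1/(nA_n)$. There is a grid of $n^{O(1)}$ Gaussians such that each $N(\mu,\Sigma)\in\G(A_n)$ has a grid point $N(\mu',\Sigma')$ with $|\mu-\mu'|\le\delta$ and $\delta I\preceq\Sigma'-\Sigma\preceq3\delta I$. The ratio of the first density to the second is at most
\[
\Bigl(\frac{\det\Sigma'}{\det\Sigma}\Bigr)^{1/2}\exp\Bigl(\tfrac12(\mu-\mu')^\top(\Sigma'-\Sigma)^{-1}(\mu-\mu')\Bigr)\le e^{2m/n}.
\]
Hence $c_s\le n^{O(1)}$ for all $s\le n$, and $\log C_n(k)=O(\log n)$. Since $C_n(1)\ge1$, \eqref{pen} follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:sample}]
Use the same uniform random variables to draw labels $z_i$ from the estimated posterior and labels $z_i^*$ from the true posterior, after matching the names of the components. The posterior probabilities are continuous in the parameter, uniformly for $x$ in compact sets. Hence the fraction of indices with $z_i\ne z_i^*$ tends to zero in probability.

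The pairs $(x_i,z_i^*)$ are an independent sample from the true complete-variable model. By the law of large numbers and the Cauchy--Schwarz inequality, the frequencies, means and covariances of the classes of $\bm z$ converge to those of the two parts. The unconstrained maximum likelihood estimates, for the two classes and for the whole sample, therefore lie in $\G(A_n)$ with probability tending to one.

Consequently, the first term of \eqref{code}, divided by $n$, converges to $\mathrm{Ent}(w)+\frac12\log\det(2\pi e\Sigma_0)$ for $k=2$. For $k=1$ it converges to $\frac12\log\det(2\pi e\Sigma_0)+\frac12\log(1+w(1-w)\Delta^2)$. The difference of the penalties is $o(n)$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{yh} K. Yamanishi and S. Hirai. Detecting signs of model change with continuous model selection based on descriptive dimensionality. arXiv:2302.12127, 2023.
\bibitem{kont} P. Kontkanen, P. Myllym\"aki, W. Buntine, J. Rissanen and H. Tirri. An MDL framework for data clustering. In \emph{Advances in Minimum Description Length}. MIT Press, 2005.
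\bibitem{hy13} S. Hirai and K. Yamanishi. Efficient computation of normalized maximum likelihood codes for Gaussian mixture models with its applications to clustering. \emph{IEEE Trans. Inform. Theory} 59, 2013.
\bibitem{hy12} S. Hirai and K. Yamanishi. Detecting changes of clustering structures using normalized maximum likelihood coding. In \emph{Proc. KDD}, 2012.
\bibitem{icl} C. Biernacki, G. Celeux and G. Govaert. Assessing a mixture model for clustering with the integrated completed likelihood. \emph{IEEE Trans. Pattern Anal. Mach. Intell.} 22, 2000.
\bibitem{bw} P. Bryant and J. A. Williamson. Asymptotic behaviour of classification maximum likelihood estimates. \emph{Biometrika} 65, 1978.
\bibitem{kmn} M. Kearns, Y. Mansour and A. Y. Ng. An information-theoretic analysis of hard and soft assignment methods for clustering. In \emph{Proc. UAI}, 1997.
\bibitem{wd} C. S. Wallace and D. L. Dowe. MML clustering of multi-state, Poisson, von Mises circular and Gaussian distributions. \emph{Statistics and Computing} 10, 2000.
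\bibitem{baudry} J.-P. Baudry. Estimation and model selection for model-based clustering with the conditional classification likelihood. \emph{Electron. J. Statist.} 9, 2015.
\bibitem{bal} An information bound for balanced splitting of a Gaussian mixture. Preprint, arXiv:2612.29336, 2026.
\bibitem{ts} J. Tabor and P. Spurek. Cross-entropy clustering. \emph{Pattern Recognition} 47, 2014.
\bibitem{gp} H. Gish and J. N. Pierce. Asymptotically efficient quantizing. \emph{IEEE Trans. Inform. Theory} 14, 1968.
\bibitem{ds} P. Diaconis and L. Saloff-Coste. Logarithmic Sobolev inequalities for finite Markov chains. \emph{Ann. Appl. Probab.} 6, 1996.
\bibitem{sht} Yu. M. Shtarkov. Universal sequential coding of single messages. \emph{Problems of Information Transmission} 23, 1987.
\bibitem{janson} S. Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem{vdv} A. W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.
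\end{thebibliography}
\end{document}
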